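# A Sharp Threshold for the Almost Everywhere Exactness of Second-Order Optimality Conditions in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when second-order conditions can identify the strict local Pareto minima of order two outside a Lebesgue null set. The problems have $p$ objectives and $n$ variables, and the gradients have a concave modulus of continuity $\omega$. The conditions may use the gradients and the lower and upper second-order Dini and Hadamard derivatives of all weighted sums of the data. If $n\le 2p-2$ and $\int_0^1(t\omega(t))^{-1/2}dt<\infty$, we construct two unconstrained problems for which all these quantities coincide on a subset of the unit cube of measure arbitrarily close to one. Every point of this subset is a strict local Pareto minimum of order two of the first problem, and none is a weak local Pareto minimum of the second. In all other cases, almost every strict local Pareto minimum of order two has no nonzero critical direction, so Constantin's sufficient conditions are already exact almost everywhere.

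**Keywords** Nonsmooth multiobjective optimization · Strict local Pareto minimum of order two · Second-order optimality conditions · Modulus of continuity · Peano curve

**Mathematics Subject Classification** 90C29 · 90C46 · 49J52 · 26B35

## 1 Introduction

Second-order conditions for multiobjective problems are available under very weak smoothness assumptions. In particular, Constantin [1] gave necessary conditions and sufficient conditions for a strict local Pareto minimum of order two, in the sense of Jiménez [2], without any second-order differentiability. These continue the work in [3–6]. The necessary and the sufficient conditions do not match.

In this paper, we ask whether this gap can be closed, at least outside a set of measure zero.

For one objective and no constraints, the lower Hadamard derivative closes it at every point (Studniarski [7]). Sufficient conditions with multipliers usually require twice directionally differentiable data [8], stable or Lipschitz gradients [9,10], or an additional condition on the gradients [11]. Ginchev and Ivanov [3, Example 4] showed that the radial second-order conditions are not sufficient for $C^1$ data. Their example concerns one condition at one point. It leaves open whether another condition does better, and whether failure is confined to exceptional points.

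We consider all conditions that use the objectives only through their values and gradients at the point, and through the lower and upper second-order Dini and Hadamard derivatives of weighted sums of objectives and constraints. We call them *tests*. The conditions of [1] are tests, and so are their analogues in which the Lagrangian is differentiated as a whole.

Let the problems have $p$ objectives and $n$ variables, and let the gradients have a concave modulus of continuity $\omega$. Our main result, Theorem 5.1, is a dichotomy governed by the inequality $n\le 2p-2$ and the condition

$$\int_0^1\frac{dt}{\sqrt{t\,\omega(t)}}<\infty. \tag{1.1}$$

- If both hold, no test is correct almost everywhere. There are two unconstrained problems that no test can distinguish on a set filling almost all of the unit cube. This set consists of strict local Pareto minima of order two of the first problem, and it contains no weak local Pareto minimum of the second.
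- If either fails, the sufficient conditions of [1] hold at almost every strict local Pareto minimum of order two, because almost every such point has no nonzero critical direction.

For $\omega(t)=t\log^\beta(1/t)$ near zero, (1.1) means $\beta>2$. So the obstruction occurs for two objectives in the plane whose gradients are Hölder continuous with every exponent less than one. We know of no earlier result showing that a gap of positive measure is unavoidable.

The restriction to weighted sums matters. Applying [7] to $\max_k(f_k-f_k(\bar x))$ gives an exact criterion for unconstrained problems, but it is not a multiplier rule (compare [12]). We also make no claim about generalized Hessians, which use gradients at neighboring points.

Our construction borrows from the counterexamples to Sard's theorem, which go back to Whitney [13]. Critical Cantor sets of positive area were used by Alberti, Bianchini and Crippa [14] to disprove a weak Sard property; see also [15]. The integral in (1.1) is not new. Altaf and Csörnyei [16] showed that it decides whether a real function with modulus of continuity $t\omega(t)$ on a planar set can have an image of positive measure. The function $h$ of Sect. 4 is an example of this type, built on Peano's ordering [17] with gaps inserted in the manner of Osgood [18]. What we add is the pair of indistinguishable problems, the computation of their derivatives in every direction, and the converse for all $n$ and $p$.

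Section 2 contains the definitions. The positive result is proved in Sect. 3, the two problems are constructed in Sect. 4, and the dichotomy is derived in Sect. 5.

## 2 Preliminaries

### 2.1 About Moduli of Continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty[\to[0,\infty[$ with $\omega(0)=0$ and, as a normalization, $\omega(1)=1$. It is subadditive, and $\omega(t)/t$ is nonincreasing. The function $\Omega(t):=t\omega(t)$ is an increasing bijection of $[0,\infty[$, and

$$\Omega(st)\le s^2\Omega(t)\quad(s\ge1),\qquad t^2\le\Omega(t)\quad(0\le t\le1). \tag{2.1}$$

Counting the indices $j$ with $\Omega^{-1}(j^{-2})\ge t$ gives

$$\sum_{j\ge1}\Omega^{-1}(j^{-2})=\int_0^1\lfloor\Omega(t)^{-1/2}\rfloor\,dt. \tag{2.2}$$

Hence (1.1) holds if and only if this series converges. By condensation, this is equivalent to $\sum_r3^r\Omega^{-1}(9^{-r})<\infty$. Note also that (1.1) implies $\omega(t)/t\to\infty$ as $t\to0^+$.

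A differentiable map $F$ is *of class* $C^{1,\omega}$ if locally $\|\nabla F(x)-\nabla F(y)\|\le C\omega(\|x-y\|)$. We use the following case of the Whitney–Glaeser extension theorem ([19]; [20, Chap. VI, §4.6]).

**Theorem 2.1** *Let $E\subset\mathbb R^d$ be compact, and let $h:E\to\mathbb R$ satisfy $|h(x)-h(y)|\le C\,\Omega(\|x-y\|)$ on $E$. Then $h$ has a differentiable extension to $\mathbb R^d$ such that $\nabla h=0$ on $E$ and $\|\nabla h(x)-\nabla h(y)\|\le C'\omega(\|x-y\|)$ for all $x,y\in\mathbb R^d$.*

### 2.2 Notations and Definitions

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ x\in D=\{x\in U: g_i(x)\le0,\ i=1,\dots,m\}, \tag{P}$$

where $U\subseteq\mathbb R^n$ is open, and $f:U\to\mathbb R^p$ and $g:U\to\mathbb R^m$ are continuously differentiable. We allow $m=0$. Put $K:=\{1,\dots,p\}$. The Lebesgue measure of a set $A$ is denoted by $|A|$.

A direction $v$ is *critical* at $\bar x\in D$ if $\nabla f_k(\bar x)(v)\le0$ for all $k\in K$ and $\nabla g_i(\bar x)(v)\le0$ for all active constraints.

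**Definition 2.1** (a) A point $\bar x\in D$ is a *weak local Pareto minimum* if no $x\in D$ near $\bar x$ satisfies $f_k(x)<f_k(\bar x)$ for all $k\in K$.

(b) It is a *strict local Pareto minimum of order two* if, for some $\alpha>0$ and all $x\in D$ near $\bar x$,

$$\max_{k\in K}\big(f_k(x)-f_k(\bar x)\big)\ge\alpha\|x-\bar x\|^2. \tag{2.3}$$

For brevity, we then call $\bar x$ a *solution*.

Part (b) is the definition of [1,2], up to the value of $\alpha$. Indeed, the distance from $f(\bar x)$ to $f(x)+\mathbb R^p_+$ is the norm of the positive part of $f(x)-f(\bar x)$.

**Definition 2.2** For a real $C^1$ function $F$, put

$$\Delta F(x;t,v):=2t^{-2}\big[F(x+tv)-F(x)-t\nabla F(x)(v)\big].$$

The lower and upper *Dini derivatives* $\underline d^2F(x;v)$ and $\overline d^2F(x;v)$ are the lower and upper limits of $\Delta F(x;t,v)$ as $t\to0^+$. The lower and upper *Hadamard derivatives* are the lower and upper limits of $\Delta F(x;t,v')$ as $(t,v')\to(0^+,v)$.

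**Definition 2.3** The *profile* of (P) at $x$ consists of $f(x)$, $\nabla f(x)$, and the four derivatives of $\lambda\cdot f+\mu\cdot g$ at $x$, for all $\lambda\in\mathbb R^p$, $\mu\in\mathbb R^m$ and all directions $v\in\mathbb R^n$.

A *test* is any rule that accepts or rejects a feasible point $x$, using only $x$, the constraint map $g$, and the profile at $x$. It *errs* at $x$ if it accepts $x$ and $x$ is not a solution, or if it rejects $x$ and $x$ is a solution.

No regularity is required of a test.

**Remark 2.1** The Páles–Zeidan derivative $F^{\circ\circ}$ [21] used in [1] equals $\overline d^2F$. Ivanov's derivatives $F''_-$ and $F''_+$ [4] are defined like the Hadamard ones, but with $t\nabla F(x)(v)$ subtracted in place of $t\nabla F(x)(v')$. They equal the Hadamard derivatives if $\nabla F(x)=0$. Otherwise they equal $-\infty$ and $\infty$, as one sees by fixing $v'$ with $\nabla F(x)(v'-v)\neq0$ and letting $t\to0^+$. Hence the conditions of [1] are tests. We recall their form.

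- The primal necessary conditions [1, Theorem 3.1] concern nonzero critical directions $v$ satisfying a constraint qualification. They require the inconsistency of a system in $w$ that contains $\nabla f_k(x)(w)+f_k^{\circ\circ}(x;v)\le0$ for each $k$ with $\nabla f_k(x)(v)=0$.
- The dual necessary conditions [1, Theorem 4.1] are stated under a hypothesis $(H_1)$, which requires these $f_k^{\circ\circ}(x;v)$ to be less than $\infty$.
- The sufficient conditions [1, Theorem 5.1] concern each nonzero critical direction $v$ in the contingent cone to $D$. They require the upper derivatives $(f_k)''_+(x;v)$, and those of the active constraints, to be less than $\infty$. They also require Karush–Kuhn–Tucker multipliers for which the weighted sum of the lower derivatives is positive.

## 3 Almost Everywhere Sufficient Conditions

In this section, we show that if $n>2p-2$ or (1.1) fails, then second-order information is needed only on a null set. The integral enters through a lemma in one variable.

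**Lemma 3.1** *Let $S\subseteq[a,b]$ be compact with $|S|>0$, and let $\psi:[a,b]\to\mathbb R^d$ be of class $C^{1,\omega}$. Suppose that $\psi'=0$ on $S$ and that, for some $c>0$,*

$$\|\psi(s)-\psi(s')\|\ge c|s-s'|^2\quad\text{for all } s,s'\in S.$$

*Then (1.1) holds.*

*Proof* Let $l_1\ge l_2\ge\cdots$ be the lengths of the bounded components of $\mathbb R\setminus S$, followed by zeros if there are finitely many. The integral of $\|\psi'\|$ over the $j$th component is at most $C\Omega(l_j)$.

Delete the first $N-1$ components from $[\min S,\max S]$. At most $N$ closed intervals remain. Their endpoints lie in $S$, and their total length is at least $|S|$. We apply the hypothesis to the endpoints of each interval and add. The Cauchy–Schwarz inequality gives

$$\frac{c|S|^2}{N}\le C\sum_{j\ge N}\Omega(l_j).$$

In particular, all $l_j$ are positive, and

$$\sum_{j\ge N}\frac1{j(j+1)}\le C'\sum_{j\ge N}l_j\,\omega(l_j)\quad\text{for all }N\ge1.$$

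Multiply this by $1/\omega(l_N)-1/\omega(l_{N-1})\ge0$, where $1/\omega(l_0):=0$, and sum over $N$. We obtain

$$\sum_{j\ge1}\frac1{j(j+1)\,\omega(l_j)}\le C'\sum_{j\ge1}l_j<\infty.$$

Put $s_j:=\Omega^{-1}(j^{-2})$. Either $s_j\le l_j$, or $s_j=1/(j^2\omega(s_j))\le1/(j^2\omega(l_j))$. Therefore $\sum_js_j<\infty$, and (1.1) follows from (2.2). □

**Theorem 3.1** *Let $f$ be of class $C^{1,\omega}$, and suppose that $n>2p-2$ or that (1.1) fails. Then, whatever the constraints, at almost every solution $x$ of (P) there is no $v\ne0$ with $\nabla f_k(x)(v)\le0$ for all $k\in K$.*

*Proof* Sort the solutions according to the constant and the neighborhood in (2.3), intersect with small closed balls, and take closures. This covers the solutions by countably many compact sets $A\subset U$, each of which satisfies

$$\max_{k\in K}\big(f_k(y)-f_k(x)\big)\ge\alpha\|y-x\|^2\quad\text{for all }x,y\in A \tag{3.1}$$

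with some $\alpha>0$. Fix one such set.

(1) Let $n>2p-2$. If $p=1$, then $A$ has at most one point. Otherwise, put $\hat f:=(f_k-f_p)_{k<p}$. Applying (3.1) to $(x,y)$ and to $(y,x)$ gives $\|\hat f(y)-\hat f(x)\|_\infty\ge\alpha\|y-x\|^2$ on $A$. The bounded set $\hat f(A)\subset\mathbb R^{p-1}$ is covered by $O(\varepsilon^{-2(p-1)})$ cubes of side $\alpha\varepsilon^2$. Their preimages in $A$ have diameter at most $\varepsilon$. Hence $|A|=O(\varepsilon^{n-2p+2})$, and so $|A|=0$.

(2) Let (1.1) fail. Suppose that $x\in A$, $v\neq0$ and $\nabla f_k(x)(v)\le0$ for all $k$. Put $K_0:=\{k:\nabla f_k(x)(v)=0\}$. Choose $J\subseteq K_0$ so that $\{\nabla f_k(x)\}_{k\in J}$ is a basis of the span of $\{\nabla f_k(x)\}_{k\in K_0}$.

Complete $(f_k)_{k\in J}$ by coordinate functions to a map $\Psi:U\to\mathbb R^n$ with $\nabla\Psi(x)$ invertible. Then $\Psi$ is a diffeomorphism on some open ball $B\ni x$ with rational center and radius. The formula $\nabla\Psi^{-1}=(\nabla\Psi\circ\Psi^{-1})^{-1}$ shows that $\Psi^{-1}$ is of class $C^{1,\omega}$. Hence so is $\varphi:=f\circ\Psi^{-1}$.

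Put $\xi:=\Psi(x)$. We have $\nabla\Psi(x)(v)=(0,u)$ with $u\ne0$, where the zero occupies the places in $J$. For $k\in K_0$, the form $\nabla\varphi_k(\xi)$ vanishes on all vectors $(0,u')$. For $k\notin K_0$, it is negative at $(0,u)$. So there are a rational vector $e\ne0$ and a closed rational ball $V\subset\Psi(B)$ such that $\nabla\varphi_k(\cdot)(e)<0$ on $V$ for all $k\notin K_0$, and such that $\xi$ belongs to the compact set

$$Z:=\{\zeta\in V\cap\Psi(A\cap B):\nabla\varphi_k(\zeta)(e)=0\text{ for all }k\in K_0\}.$$

There are only countably many choices of $(K_0,\Psi,B,e,V)$, and $\Psi^{-1}$ maps null sets to null sets. It therefore suffices to prove that $|Z|=0$.

Fix a line $s\mapsto\zeta+se$, and put $S:=\{s:\zeta+se\in Z\}$. Let $s<s'$ belong to $S$. For $k\notin K_0$, we have $\varphi_k(\zeta+s'e)<\varphi_k(\zeta+se)$. If $K_0=\emptyset$, this contradicts (3.1), so $S$ has at most one point. Otherwise, since $\Psi$ is Lipschitz on $\Psi^{-1}(V)$, (3.1) gives

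$$\max_{k\in K_0}\big(\varphi_k(\zeta+s'e)-\varphi_k(\zeta+se)\big)\ge c|s'-s|^2$$

with a fixed $c>0$. Lemma 3.1, applied to $\psi(s):=(\varphi_k(\zeta+se))_{k\in K_0}$, yields $|S|=0$. By Fubini's theorem, $|Z|=0$. □

**Remark 3.1** A feasible point $x$ with no nonzero critical direction is a solution, and (2.3) even holds with $\|\cdot\|$ in place of $\|\cdot\|^2$. Otherwise, there would be feasible $y_j\to x$, $y_j\ne x$, with $\max_k(f_k(y_j)-f_k(x))\le\|y_j-x\|/j$. Any cluster point of $(y_j-x)/\|y_j-x\|$ would then be critical.

Thus, under the hypotheses of Theorem 3.1, almost every solution is of order one. If in addition $p\le n$, a vector $v$ as in the theorem exists at every point, so the solutions form a null set.

## 4 Indistinguishable Problems

In this section, we prove the following result.

**Theorem 4.1** *Suppose that $1\le n\le2p-2$ and that $\omega(t)/t\to\infty$ as $t\to0^+$. Then there exist maps $f,\tilde f:\mathbb R^n\to\mathbb R^p$ of class $C^{1,\omega}$ and a Borel set $G\subset[0,1]^n$ of Hausdorff dimension $n$ such that, for the two unconstrained problems and every $x\in G$:*

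*(a) $x$ is a strict local Pareto minimum of order two of $f$;*

*(b) $x$ is not a weak local Pareto minimum of $\tilde f$;*

*(c) the two problems have the same profile at $x$;*

*(d) $\nabla f(x)=0$ and, for every $v\ne0$, we have $f_k^{\circ\circ}(x;v)=\infty$ for all $k\in K$ and $\underline d^2(\lambda\cdot f)(x;v)\le0$ for all $\lambda\in\mathbb R^p$.*

*If (1.1) holds, then for any $\varepsilon>0$ they can be chosen with $|G|>1-\varepsilon$.*

The hypotheses of Theorem 4.1 are in force throughout this section.

### 4.1 A Cantor Set and Its Ordering

Fix an integer $N\ge2$. Put $\ell_0:=1$ and, for $r\ge1$, define $\gamma_r$ and $\ell_r$ by

$$\Omega(\gamma_r)=9^{-N}\ell_{r-1}^2,\qquad \ell_{r-1}=3\ell_r+2\gamma_r. \tag{4.1}$$

By (2.1), $\gamma_r\le\ell_{r-1}/9$. Also, $(\gamma_r/\ell_{r-1})^2=9^{-N}\gamma_r/\omega(\gamma_r)$. Hence $\gamma_r$ decreases to zero, and

$$\ell_{r-1}/4\le\ell_r\le\ell_{r-1}/3,\qquad\gamma_r/\ell_r\to0. \tag{4.2}$$

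The interval of level $0$ is $[0,1]$. Divide each interval of level $r-1$ into three closed *intervals of level* $r$, of length $\ell_r$, separated by two open *gaps of level* $r$, of length $\gamma_r$. Let $\Gamma$ be the resulting Cantor set.

A point of $\Gamma$ has digits in $\{0,1,2\}$, which record whether it lies in the left, middle or right interval at each level. Let $\mathbb P$ be the probability measure on $\Gamma$ that makes the digits independent and uniform. If $|\Gamma|>0$, it is the normalized Lebesgue measure on $\Gamma$.

Since $\ell_{r-1}\le3^{1-r}$, we have

$$1-|\Gamma|=\sum_{r\ge1}2\cdot3^{r-1}\gamma_r\le2\cdot3^{-N}\sum_{r\ge N}3^r\Omega^{-1}(9^{-r}). \tag{4.3}$$

If (1.1) holds, the right side tends to zero as $N\to\infty$.

A *square of level* $r$ is a product of two intervals of level $r$. It contains nine squares of level $r+1$, its *children*. Let its two intervals have digits $a_1,\dots,a_r$ and $b_1,\dots,b_r$. With $\kappa(d):=2-d$, its Peano digits [17] are

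$$c_{2s-1}:=\kappa^{\,b_1+\dots+b_{s-1}}(a_s),\qquad c_{2s}:=\kappa^{\,a_1+\dots+a_s}(b_s),\qquad s=1,\dots,r.$$

We order the squares of level $r$ lexicographically by $(c_1,\dots,c_{2r})$. This order has three properties.

**(O1)** The children of a square are visited column by column. The middle column runs in the vertical direction opposite to that of the outer columns. The first and last children are corner children.

**(O2)** Inside the central child, the columns are visited in the order opposite to that of the parent. Inside a corner child, they are visited in the same order.

**(O3)** Two consecutive squares of the same level share their interval in one coordinate. In the other coordinate, their intervals are separated by a single gap.

The first two properties are read off from the formulas. For (O3), note that $\kappa$ preserves parity. So the original digit at place $s$ is obtained from $c_s$ by applying $\kappa$ as many times as the sum of the earlier $c$'s whose places have the other parity.

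Consecutive words have a common beginning, followed by $(c,2,\dots,2)$ and $(c+1,0,\dots,0)$, where $c$ stands at some place $i$. At later places of the other parity, both the digit and the parity of the exponent change, so the original digit is unchanged. At the places $i,i+2,\dots$, all exponents have the same parity in both words. The original digits there are $(c,2,\dots,2)$ and $(c+1,0,\dots,0)$, or their images under $\kappa$. This proves (O3).

### 4.2 The Objective Functions

We assign to each square of level $r$ a closed *value interval* of length $\ell_r^2$, starting with $[0,1]$ at level $0$. The value interval of a square of level $r-1$ is divided into nine closed intervals of length $\ell_r^2$, separated by eight spaces of equal length

$$(\ell_{r-1}^2-9\ell_r^2)/8\ge\gamma_r^2/2.$$

These nine intervals are assigned to the children in their order. For $x\in\Gamma^2$, let $h(x)$ be the common point of the value intervals of the squares containing $x$.

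**Lemma 4.1** *For all $x,y\in\Gamma^2$,*

$$\|x-y\|^2/200\le|h(x)-h(y)|\le9^N\Omega(\|x-y\|).$$

*Proof* Let $x\neq y$, and let $r$ be the first level at which they lie in different squares. Then $\|x-y\|\ge\gamma_r$, and

$$\gamma_r^2/2\le|h(x)-h(y)|\le\ell_{r-1}^2=9^N\Omega(\gamma_r).$$

This gives the upper estimate.

Suppose that the squares of $x$ and $y$ at a level $s\ge r-1$ are equal or consecutive. If they are consecutive, the gap in (O3) has level $r$. In both cases, $\|x-y\|\le\gamma_r+3\ell_s$.

If this happens for arbitrarily large $s$, then $\|x-y\|\le\gamma_r$. Otherwise, take the largest such $s$. A whole value interval of level $s+1$ then lies between $h(x)$ and $h(y)$, so $|h(x)-h(y)|\ge\ell_{s+1}^2\ge\ell_s^2/16$. In either case,

$$\|x-y\|\le(\sqrt2+12)\,|h(x)-h(y)|^{1/2},$$

which gives the lower estimate. □

We extend $h$ to $\mathbb R^2$ by Theorem 2.1. Then, for some $C_0>0$,

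$$|h(y)-h(z)|\le C_0\,\Omega(\|y-z\|)\qquad(z\in\Gamma^2,\ y\in\mathbb R^2). \tag{4.4}$$

Next, we define two functions of one variable. Put $d(s):=\operatorname{dist}(s,\Gamma)$. On each gap $]a,b[$, put $\delta(s):=(s-a)(b-s)/(b-a)$, and elsewhere put $\delta:=d$. Thus $d/2\le\delta\le d$. Define

$$\sigma(s):=\int_0^{\delta(s)}\omega(t)\,dt,\qquad
\tilde\sigma(s):=\begin{cases}-\delta(s)^3,& s\text{ in a gap of even level},\\ \sigma(s),&\text{otherwise.}\end{cases}$$

Concavity gives $\Omega(t)/2\le\int_0^t\omega\le\Omega(t)$. By (2.1), it follows that

$$\Omega(d)/8\le\sigma\le\Omega(d),\qquad|\tilde\sigma|\le\Omega(d),\qquad\tilde\sigma\ge-d^3. \tag{4.5}$$

Both functions are of class $C^{1,\omega}$. Indeed, on the closure of a gap $]a,b[$ we have $|\delta'|\le1$ and $|\delta''|=2/(b-a)$, so

$$|\sigma'(s)-\sigma'(s')|\le\omega(|s-s'|)+2\,\omega(b-a)\frac{|s-s'|}{b-a}\le3\,\omega(|s-s'|).$$

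The same bound holds for $(\delta^3)'$, because $|(\delta^3)''|\le2$ there. It also holds for $\sigma'$ on each of the two unbounded components of $\mathbb R\setminus\Gamma$. By (4.5), $\sigma'$ and $\tilde\sigma'$ vanish on $\Gamma$. Hence the bound holds for both on all of $\mathbb R$, with $6$ in place of $3$.

A point in an interval of level $r$ lies within $\gamma_{r+1}/2$ of a point of $\Gamma$ in that interval, and $\Omega(\gamma_{r+1})\le\ell_r^2$. Therefore, with $C_1:=2C_0+1$,

$$\begin{aligned}&|\sigma|,\ |\tilde\sigma|\le\ell_r^2\quad\text{on each interval of level }r,\\&|h(y)-h(y')|\le C_1\ell_r^2\quad\text{for }y,y'\text{ in one square of level }r.\end{aligned} \tag{4.6}$$

Put $q:=\lceil n/2\rceil$, so that $q\le p-1$. We first work in $\mathbb R^{2q}$, and we write $x=(x^1,\dots,x^q)$ with blocks $x^j=(x_{2j-1},x_{2j})$. Put

$$H(x):=(h(x^1),\dots,h(x^q)),\qquad R(x):=\sum_{i=1}^{2q}\sigma(x_i),\qquad\tilde R(x):=\sum_{i=1}^{2q}\tilde\sigma(x_i).$$

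For $u\in\mathbb R^q$, let $\pi_k(u):=u_k$ if $k\le q$, and $\pi_k(u):=-(u_1+\dots+u_q)$ if $q<k\le p$. With $L:=32C_0+1$, the objectives are

$$f_k:=\pi_k\circ H+LR,\qquad\tilde f_k:=\pi_k\circ H+L\tilde R,\qquad k\in K. \tag{4.7}$$

They are of class $C^{1,\omega}$. On $E:=\Gamma^{2q}$, the maps $f$ and $\tilde f$ coincide and have zero gradient.

**Lemma 4.2** *Every point of $E$ is a strict local Pareto minimum of order two of $f$.*

*Proof* For $u\in\mathbb R^q$, put $M:=\max_k\pi_k(u)$. Then $M\ge0$, $u_j\le M$, and $-u_j=\pi_p(u)+\sum_{i\ne j}u_i\le qM$. Hence $M\ge\|u\|_\infty/q$.

Let $x\in E$ and $\|y-x\|\le1$. Choose $z\in E$ with $|y_i-z_i|=d(y_i)$ for all $i$. By (4.4), (2.1) and (4.5),

$$|h(y^j)-h(z^j)|\le32C_0\big(\sigma(y_{2j-1})+\sigma(y_{2j})\big),\qquad R(y)\ge\|y-z\|^2/8.$$

The first inequality gives $|\pi_k(H(y)-H(z))|\le32C_0R(y)$ for all $k$. Using Lemma 4.1, we get

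$$\max_k\big(f_k(y)-f_k(x)\big)\ge\max_k\pi_k\big(H(z)-H(x)\big)+R(y)\ge\frac{\|z-x\|^2}{200q^2}+\frac{\|y-z\|^2}{8}\ge\frac{\|y-x\|^2}{400q^2}.\qquad\square$$

### 4.3 Typical Points

Fix a coordinate $i$, belonging to the block $j$. Fix also signs $\eta,\theta\in\{-1,1\}$ and an integer $\nu\ge1$. We say that $x\in E$ is in *position* $(i,\eta,\theta,\nu)$ at a level $r\ge3$ if the following two conditions hold.

**(A1)** The level-$r$ interval of $x_i$ is bordered by a gap of level $r$ on the side $\eta$, where $\eta=1$ means the side of larger values. Let $Q$ be the level-$r$ square of $x^j$, and let $Q'$ be its neighbor across this gap. Then $Q'$ comes after $Q$ if $\theta=1$, and before $Q$ if $\theta=-1$.

**(A2)** The digits of $x_i$ at the levels $r+1,\dots,r+2\nu$ equal $1+\eta$. Those of all other coordinates at these levels equal $1$.

We say that $x$ is *central* at level $r$ if the digits of all its coordinates at the levels $r$ and $r+1$ equal $1$.

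Let $G_0$ be the Borel set of points of $E$ that are in each position at infinitely many odd levels and are central at infinitely many even levels.

**Lemma 4.3** $\mathbb P^{2q}(G_0)=1$.

*Proof* Whatever the digits up to level $r-2$, those at the levels $r-1$ and $r$ can be chosen so that (A1) holds. If $i$ is odd, use (O2) to choose a square of level $r-1$ whose columns are visited in the direction $\eta\theta$, and take $Q$ in its middle column. If $i$ is even, use (O1) to choose a column that runs in the direction $\eta\theta$, and let $Q$ be its middle square.

So, given the digits up to level $r-2$, the position has conditional probability at least $3^{-2q(2\nu+2)}$. Let $r$ run through odd levels spaced $2\nu+2$ apart. The probability of $s$ successive failures decays geometrically in $s$, so almost surely there are infinitely many successes. The same argument applies to centrality, and there are only countably many positions. □

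**Lemma 4.4** *No point of $G_0$ is a weak local Pareto minimum of $\tilde f$. It can be improved in all objectives by arbitrarily small changes of $x_1$ alone.*

*Proof* Let $x\in G_0$ be central at an even level $r$. The level-$r$ square $Q$ of $x^1$ is the central child of its parent, and $x^1$ lies in the middle column of $Q$. Let $]a,b[$ be the gap of level $r$ immediately to the right of the level-$r$ interval of $x_1$.

The point $(a,x_2)\in\Gamma^2$ lies in the right column of $Q$. The point $(b,x_2)\in\Gamma^2$ lies in the right column of the parent. By (O2), $Q$ and its parent visit their columns in opposite orders. Hence $h(a,x_2)-h(x^1)$ and $h(b,x_2)-h(x^1)$ have opposite signs.

So $h(s,x_2)=h(x^1)$ for some $s\in\,]a,b[$. For $y:=(s,x_2,\dots,x_{2q})$, we obtain

$$\tilde f_k(y)-\tilde f_k(x)=-L\,\delta(s)^3<0\quad\text{for all }k\in K.$$

Finally, $\|y-x\|\le\ell_{r-1}$, and $r$ can be taken arbitrarily large. □

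**Lemma 4.5** *Let $x\in G_0$ and $v\ne0$. Let $\rho$ be either $R$ or $\tilde R$, and let $\Phi(y):=\sum_ja_jh(y^j)+b\rho(y)$ with real coefficients.*

*(i) If $a_j\ne0$ and $v^j\ne0$ for some $j$, then $\underline d^2\Phi(x;v)=-\infty$ and $\overline d^2\Phi(x;v)=\infty$.*

*(ii) $\underline d^2\rho(x;v)=0$ and $\overline d^2\rho(x;v)=\infty$.*

*Proof* Choose a coordinate $i$ with $v_i\ne0$, and let $j$ be its block. In case (i), choose it in a block with $a_j\ne0$. Put $\eta:=\operatorname{sign}v_i$, and fix $\theta\in\{-1,1\}$. Take $\nu$ so large that $2\cdot3^{1-\nu}\|v\|\le|v_i|$. Let $r$ run through the odd levels at which $x$ is in position $(i,\eta,\theta,\nu)$.

Let $t_r>0$ be such that $x_i+t_rv_i$ is the far endpoint of the gap in (A1). By (A2) and (4.2), for large $r$,

$$|v_i|\,t_r\le\ell_{r+2\nu}+\gamma_r\le2\ell_{r+2\nu}\le2\cdot9^{-\nu}\ell_r. \tag{4.8}$$

In particular, $t_r\|v\|\le\ell_{r+\nu+1}$. Every coordinate other than $x_i$ has the digit $1$ at level $r+\nu+1$. So, for $0\le t\le t_r$, these coordinates of $x+tv$ stay in their intervals of level $r+\nu$.

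(i) Put $y:=x+t_rv$. Then $y_i\in\Gamma$. By (4.6), we have $|\rho(y)|\le2q\,\ell_{r+\nu}^2$, and $|h(y^{j'})-h(x^{j'})|\le C_1\ell_{r+\nu}^2$ for $j'\ne j$.

The point $y^j$ lies in a square of level $r+\nu$ inside $Q'$. Hence $h(y^j)$ is within $C_1\ell_{r+\nu}^2$ of the value interval of $Q'$. By (A2), $x^j$ does not lie in a corner child of $Q$. By (O1), $h(x^j)$ is therefore at distance at least $\ell_{r+1}^2\ge\ell_r^2/16$ from both ends of the value interval of $Q$. Together with (A1), this gives

$$\theta\,\operatorname{sign}(a_j)\big(\Phi(y)-\Phi(x)\big)\ge\big(|a_j|/16-C\,9^{-\nu}\big)\ell_r^2,$$

where $C$ does not depend on $r$ or $\nu$. For large $\nu$, (4.8) now yields

$$\theta\,\operatorname{sign}(a_j)\,\Delta\Phi(x;t_r,v)\ge|a_j|\,v_i^2\,81^\nu/64\quad\text{for all large } r.$$

Since $t_r\to0$, and $\nu$ and $\theta$ are arbitrary, (i) follows.

(ii) Let $t_r'\in\,]0,t_r[$ be such that $x_i+t_r'v_i$ is the midpoint of the same gap. The level $r$ is odd, so $\sigma$ and $\tilde\sigma$ agree at this midpoint. Their value there is at least $\Omega(\gamma_r/2)/8\ge9^{-N}\ell_r^2/32$. By (4.6),

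$$\rho(x+t_r'v)\ge\big(9^{-N}/32-2q\,9^{-\nu}\big)\ell_r^2.$$

Using (4.8) and letting $\nu\to\infty$, we get $\overline d^2\rho(x;v)=\infty$.

By (4.5),

$$\rho(y)\ge-2q\|y-x\|^3\quad\text{for all }y, \tag{4.9}$$

so $\underline d^2\rho(x;v)\ge0$.

For the opposite inequality, fix $\nu\ge1$, and now let $r$ run through the levels at which $x$ is central. Put

$$T_r:=\big[\ell_{r+1}/(2\|v\|),\ \ell_{r+1}/\|v\|\big].$$

For $t\in T_r$, each coordinate of $x+tv$ stays in its interval of level $r$. In such an interval, the gaps of levels $r+1,\dots,r+\nu$ have total length at most $3^\nu\gamma_{r+1}$, which is $o(\ell_{r+1})$. A coordinate in which $v$ vanishes stays in $\Gamma$. Any other coordinate lies in these gaps only for a set of $t\in T_r$ of measure $o(|T_r|)$.

Hence, for large $r$, there is $t\in T_r$ such that all coordinates of $x+tv$ lie in intervals of level $r+\nu$. For this $t$, (4.6) gives

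$$|\rho(x+tv)|\le2q\,\ell_{r+\nu}^2\le8q\,9^{1-\nu}\|v\|^2t^2.$$

Letting $\nu\to\infty$ completes the proof. □

*Proof of Theorem 4.1* If $n=2q$, take the maps (4.7) and $G:=G_0$.

If $n=2q-1$, Fubini's theorem gives $\xi\in\Gamma$ such that $G:=\{x:(x,\xi)\in G_0\}$ has $\mathbb P^n$-measure one. We then restrict the maps (4.7) to the hyperplane $x_{2q}=\xi$, which we identify with $\mathbb R^n$.

In both cases, (a) and (b) follow from Lemmas 4.2 and 4.4.

We prove (c). Let $x\in G$ and $\lambda\in\mathbb R^p$. The sums $\lambda\cdot f$ and $\lambda\cdot\tilde f$ are the functions $\Phi$ of Lemma 4.5 with the same coefficients $a_j,b$, and with $\rho=R$ and $\rho=\tilde R$, respectively. We show that their derivatives do not depend on the choice of $\rho$.

For $v=0$, the Dini derivatives vanish. For $v\ne0$, either Lemma 4.5(i) applies, or the terms containing $h$ are constant along the ray. In the latter case, the Dini derivatives are those of $b\rho$, which are determined by Lemma 4.5(ii).

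For any $v$, the Hadamard derivatives enclose all cluster values of the Dini derivatives in directions $v'\to v$. If some $a_j\ne0$, we perturb the coordinate $2j-1$ of $v$, which is possible in both cases above. By Lemma 4.5(i), the Hadamard derivatives are then $-\infty$ and $\infty$. If all $a_j=0$, then $\Phi=b\rho$, and the Hadamard derivatives of $\rho$ are $0$ and $\infty$ by Lemma 4.5(ii) and (4.9). This proves (c).

The same computation gives (d), because $b=L>0$ for each single objective.

Finally, $\ell_r/\ell_{r-1}\to1/3$ by (4.1) and (4.2). A set with diameter in $[\ell_r,\ell_{r-1}[$ meets at most $2^n$ products of intervals of level $r-1$. So, for each $s<n$, its $\mathbb P^n$-measure is at most $2^n3^{-n(r-1)}\le C_s\ell_r^s$. By the mass distribution principle, $G$ has Hausdorff dimension $n$.

If (1.1) holds, then $|G|=|\Gamma|^n$ for large $N$, and this tends to one by (4.3). □

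## 5 Limits of Second-Order Conditions

In this section, we combine the two preceding results.

**Theorem 5.1** *Let $n,p\ge1$, and let $\omega$ be a modulus. Consider all problems (P) with $n$ variables, $p$ objectives and data of class $C^{1,\omega}$. The following statements are equivalent.*

*(a) $n>2p-2$, or (1.1) fails.*

*(b) In every such problem, the sufficient conditions of [1, Theorem 5.1] hold at almost every solution.*

*(c) There is a test that, in every such problem, errs only on a null set.*

*If they fail, then for every $\varepsilon>0$ there are two unconstrained problems in this class and a set $G\subset[0,1]^n$ with $|G|>1-\varepsilon$ having the following property. Every test that is a sufficient condition for a solution errs on all of $G$ in the first problem. Every test that is a necessary condition errs on all of $G$ in the second.*

*Proof* Suppose that (a) holds. By Theorem 3.1, almost every solution has no nonzero critical direction. At such a point, the conditions of [1, Theorem 5.1] hold trivially, so (b) is true.

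Consider the test that accepts exactly the points with no nonzero critical direction. By Remark 3.1, it accepts only solutions. By Theorem 3.1, it rejects only a null set of them. So (c) is true.

Suppose that (a) fails. Take $f,\tilde f,G$ from Theorem 4.1, with $|G|>1-\varepsilon$ and $\varepsilon<1$. At each $x\in G$, every direction is critical, and $(f_k)''_+(x;v)\ge f_k^{\circ\circ}(x;v)=\infty$ for $v\ne0$. So (b) fails.

At each $x\in G$, any test gives the same verdict for $f$ and $\tilde f$, and hence errs for one of them. So (c) fails.

A sufficient test must reject $x$ for $\tilde f$, and therefore also rejects it for $f$. A necessary test must accept $x$ for $f$, and therefore also accepts it for $\tilde f$. □

**Remark 5.1** Theorem 4.1(c),(d) shows how each result of [1] behaves on $G$. For $\tilde f$, the primal necessary conditions hold in every nonzero direction, although no point of $G$ is even a weak local Pareto minimum. For both problems, $(H_1)$ fails in every nonzero direction.

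For $f$, every point of $G$ is a solution, yet no weighted sum has a positive lower derivative in any direction. So it does not help to remove the finiteness assumption from [1, Theorem 5.1], or to differentiate the Lagrangian as a whole.

**Remark 5.2** Smooth nonlinear scalarizations and smooth changes of variables do not separate the two problems either. Let $x\in G$, let $\phi:\mathbb R^p\to\mathbb R$ be $C^2$, and let $\Theta$ be a local $C^2$ diffeomorphism with $\Theta(x')=x$. Since $\nabla f(x)=0$, we have

$$\|f(y)-f(x)\|^2=o(\|y-x\|^2),\qquad f(x+tv+O(t^2))=f(x+tv)+o(t^2),$$

uniformly for bounded $v$. The same holds for $\tilde f$.

Therefore, the four derivatives of $\phi\circ f\circ\Theta$ at $x'$ in the direction $v$ are those of $\nabla\phi(f(x))\cdot f$ at $x$ in the direction $\nabla\Theta(x')(v)$. They do not change when $f$ is replaced by $\tilde f$. For the same reason, derivatives along parabolas give no further information.

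**Example 5.1** Let $n=p=2$, and let $\omega(t)$ be a constant multiple of $t\log^\beta(1/t)$ near zero, with $\beta>0$. If $\beta\le2$, the solutions of every problem in the class form a null set, by Remark 3.1. By Theorem 4.1, there are nevertheless two problems that no test distinguishes on a set of Hausdorff dimension two. If $\beta>2$, the problems

$$f=(h+LR,\,-h+LR),\qquad\tilde f=(h+L\tilde R,\,-h+L\tilde R)$$

are indistinguishable on a subset of the unit square whose area is as close to one as we wish.

When $n>2p-2$, statement (c) of Theorem 5.1 holds only because the set of solutions is null. The obstruction is still visible in the space of objective values.

**Corollary 5.1** *Let $n\ge p\ge2$, and suppose that (1.1) holds. Then there exist maps $F,\tilde F:\mathbb R^n\to\mathbb R^p$ of class $C^{1,\omega}$ and a set $G'$ on which (a)–(c) of Theorem 4.1 hold, such that $F(G')$ has positive $(p-1)$-dimensional Hausdorff measure.*

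*Proof* Take $f,\tilde f,G$ from the proof of Theorem 4.1 for two variables and two objectives, with $|G|>0$. For $(x,z,u)\in\mathbb R^2\times\mathbb R^{p-2}\times\mathbb R^{n-p}$, put

$$F(x,z,u):=\Big(f_1(x),\ f_2(x)-\sum_jz_j,\ z_1,\dots,z_{p-2}\Big)+\|u\|^2(1,\dots,1).$$

Define $\tilde F$ in the same way from $\tilde f$, and put $G':=G\times\mathbb R^{p-2}\times\{0\}$.

The linear terms do not affect the quotients in Definition 2.2. The term $\|u\|^2$ adds the same continuous function of the direction for both maps. So the profiles agree on $G'$.

To improve all components of $\tilde F$, first change $x$ as in Lemma 4.4, and then decrease each $z_j$ by a sufficiently small amount.

Next, compare a nearby point $(y,z+\zeta,u)$ with $(x,z,0)\in G'$. Let $M$ be the largest of the $p$ numbers

$$f_1(y)-f_1(x),\qquad f_2(y)-f_2(x)-\sum_j\zeta_j,\qquad\zeta_1,\dots,\zeta_{p-2}.$$

Their sum is $2LR(y)\ge0$. Hence $M\ge0$ and $|\zeta_j|\le(p-1)M$. Moreover, by the estimate in Lemma 4.2,

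$$\|y-x\|^2/400\le\max_{k=1,2}\big(f_k(y)-f_k(x)\big)\le(p-1)M.$$

The largest increment of a component of $F$ is $M+\|u\|^2$, so (2.3) follows.

Finally, by Lemma 4.1, the preimage in $\Gamma^2$ of an interval of length $l$ under $h$ has area $O(l)$. Hence $h(G)$ has positive outer measure. The set $F(G')$ is the image of $h(G)\times\mathbb R^{p-2}$ under an injective linear map, which completes the proof. □

## 6 Conclusions

We have determined when second-order Dini and Hadamard derivatives of weighted sums can identify the strict local Pareto minima of order two almost everywhere, for data of class $C^{1,\omega}$. If $n>2p-2$ or (1.1) fails, the sufficient conditions of [1] already do so, and no second-order information is used outside a null set. In the remaining case, no condition in these terms does so, even for unconstrained problems. There, every such necessary condition and every such sufficient condition errs, in some problem, on a subset of the unit cube of measure arbitrarily close to one. Closing the gap in [1] in that case requires stronger smoothness assumptions or information beyond the profile, such as the derivatives of a nonsmooth scalarization.
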